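# External Stability of Monotone Vector Variational Inequalities and the Complexity of Finding an Improving Solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gap functions are meant to turn a vector variational inequality into an optimization problem. We test this idea on a basic multicriteria task: passing from a given point to a solution that is no worse in any criterion. For continuous monotone data on a compact convex set, such a point always exists in the closure of the zero set of the Fenchel gap function. For monotone affine data on a polytope, an improving approximate solution can be computed in polynomial time if at most two criteria are not gradients. With three such criteria the problem is PPAD-complete, even if the gap only has to be reduced by a fixed factor. Finally, fix a number $p\ge3$ of criteria and consider normalized, Lipschitz, $\alpha$-strongly monotone data in arbitrary dimension. For a small tolerance $\varepsilon\ge\alpha$, the worst-case number of evaluations and scalar subproblems is of exact order $(\alpha\varepsilon)^{2-p}$.

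**Key words:** vector variational inequality, gap function, external stability, monotone map, PPAD, query complexity

**AMS subject classification:** 49N15, 58E35, 68Q17, 90C29

## 1 Introduction

The vector variational inequality goes back to Giannessi [14]. Set-valued gap functions for it were proposed in [9], and Altangerel, Boţ and Wanka [1] derived further ones from conjugate duality. Their purpose is to make the problem accessible to optimization. Many results of [1] assume *external stability* (cf. [23]), which means that every attainable value is dominated by a minimal one. In the applications of [1] this property is required of the linearized problems.

Here we ask the same question about the variational inequality itself. Given a feasible point, is there a solution that is at least as good in every criterion, and can it be found? In the two classical special cases the answer is simple. For a scalar monotone inequality every solution has this property. For a convex vector optimization problem it suffices to solve one convex program.

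We show that monotone vector variational inequalities retain the existence statement, up to closure, but lose tractability.

1. For continuous monotone data on a compact convex set, the closure of the zero set of the Fenchel gap function of [1] is externally stable (Theorem 3.1).
2. For monotone affine data on a polytope, an improving approximate solution can be found in polynomial time when at most two criteria are not gradients (Theorem 5.1). For three criteria the problem is PPAD-complete. This holds even for skew-symmetric matrices of rank two, and even if the gap only has to decrease by one per cent (Theorem 5.2).
3. For normalized strongly monotone Lipschitz data and fixed $p\ge3$, we determine the dimension-free query complexity up to constant factors, for small tolerances not below the modulus of monotonicity (Theorem 5.3).

Thus, unless all problems in PPAD can be solved in polynomial time, no gap function or dual problem reduces this task efficiently to tractable convex optimization.

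Let us mention the closest earlier work. Scalarization and Lipschitz dependence on the weights were studied in [18]. Density of the scalarized solutions and error bounds were obtained in [8], [15] and [18] when all criteria are strictly or strongly monotone. In economics, individually rational optima are known to exist without transitivity (cf. [6]), and our existence proof uses Negishi's idea of adjusting the weights [20]. The examples in [4] and [7] show that the Pareto solutions themselves need not be externally stable for skew-symmetric data.

Scalar inequalities are tractable under monotonicity, and even under the Minty condition [2]. Their hardness results, such as [3], use nonmonotone maps. In our hard instances every scalarization is solvable in polynomial time. The reduction uses Mehta's simulation of circuits by linear programs [19]. To our knowledge, the complexity of finding an improving solution has not been determined before.

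Section 2 fixes the notation and quotes the results on fixed points that we need. Section 3 treats external stability. Section 4 contains the constructions, including a theorem of Sonnenschein–Mantel–Debreu type. The complexity results are proved in Section 5.

## 2 Mathematical preliminaries

Inequalities between vectors are componentwise and $\|\cdot\|$ is the Euclidean norm. We write $e_i$ for the unit vectors, $e=(1,\dots,1)^T$, and
$$\Delta=\{\mu\in\mathbb R^p_+\mid e^T\mu=1\},\qquad \Delta^\circ=\Delta\cap\operatorname{int}\mathbb R^p_+ .$$

Unless stated otherwise, $K\subseteq\mathbb R^n$ is nonempty, convex and compact, and $F:K\to\mathbb R^{n\times p}$ is continuous. The columns $F_1,\dots,F_p$ are called the criteria. We consider the problem of finding $x\in K$ with
$$(VVI)\qquad F(x)^T(y-x)\notin-\mathbb R^p_+\setminus\{0\},\quad\forall y\in K,$$
and denote its solution set by $S$.

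The criterion $F_i$ is *monotone with modulus* $\alpha_i\ge0$ if
$$(F_i(x)-F_i(y))^T(x-y)\ge\alpha_i\|x-y\|^2,\quad\forall x,y\in K.$$
It is *strongly monotone* if $\alpha_i>0$, and *strictly monotone* if the left-hand side is positive for $x\ne y$. We call $F$ monotone if all criteria are.

For $\mu\in\Delta$ put $F_\mu(x)=F(x)\mu$ and
$$\theta_\mu(x)=\max_{y\in K}F_\mu(x)^T(x-y).$$
The zero set $S(\mu)$ of $\theta_\mu$ is the solution set of the scalar variational inequality for $F_\mu$. By the minimax theorem,
$$\theta(x):=\min_{\mu\in\Delta}\theta_\mu(x)=\max_{y\in K}\min_i F_i(x)^T(x-y).\tag{2.1}$$
We call $\theta(x)$ the *gap* at $x$. Its zeros form the closed set $S^w$ of weak solutions. The set $S^{pr}=\bigcup_{\mu\in\Delta^\circ}S(\mu)$ of proper solutions satisfies $S^{pr}\subseteq S\subseteq S^w$.

The gap function $\gamma_A(x)$ of [9] is the set of maximal points of $\{F(x)^T(x-y)\mid y\in K\}$. The Fenchel gap function of [1, Section 5.2] can be written as
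$$\widetilde\gamma_F(x)=\bigcup_{\mu\in\Delta^\circ}\Big\{F(x)^T(x-y)+\big(F_\mu(x)^Ty-\min_{v\in K}F_\mu(x)^Tv\big)e\ \Big|\ y\in\mathbb R^n\Big\}.$$

**Lemma 2.1** *For $x\in K$ one has $\theta(x)=\inf\{s\in\mathbb R\mid se\in\widetilde\gamma_F(x)\}$. Moreover, $0\in\widetilde\gamma_F(x)$ if and only if $x\in S^{pr}$.*

**Proof:** Every element $\xi$ of the set indexed by $\mu$ satisfies $\mu^T\xi=\theta_\mu(x)$, and $y=x$ gives $\xi=\theta_\mu(x)e$. Hence $se\in\widetilde\gamma_F(x)$ exactly when $s=\theta_\mu(x)$ for some $\mu\in\Delta^\circ$. Both assertions follow, since $\theta_\mu(x)$ is continuous in $\mu$. □

**Example 2.1** Let $K$ be the unit disc and $F$ the constant $2\times2$ identity matrix. Then $(-1,0)^T\in S\setminus S^{pr}$. So $\widetilde\gamma_F$ can miss solutions, contrary to Theorem 5.3 of the preprint [1]. Corollary 3.1(i) below gives a substitute.

**Definition 2.1** *A point $x\in K$ improves $x_0\in K$ if $F(x_0)^T(x-x_0)\le0$. A set $E\subseteq K$ is externally stable if every $x_0\in K$ is improved by a point of $E$.*

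For constant $F$ and $E=S$ this is the usual external stability of the minimal points of $F^TK$.

We shall use two known results on fixed points. For the class PPAD see [21]. A *linear circuit* computes a function from its inputs and rational constants by additions, maxima and multiplications by rational constants. Rational numbers are always given in binary.

**Theorem 2.1**

*(i) [19, Theorem 14 and Section 5] The following problem is PPAD-hard: given a linear circuit computing $\varphi:[0,1]^2\to[0,1]^2$ and a rational $\delta_0>0$, find $a$ with $\|\varphi(a)-a\|_\infty\le\delta_0$.*

*(ii) [13, Proposition 2.2] Consider a class of self-maps of simplices which can be evaluated in polynomial time and have Lipschitz constants of polynomial bit length. Finding a point that is moved by at most a given rational $\delta_0>0$ belongs to PPAD.*

Let $V=\{1,\dots,N\}^d$. A map $f:V\to\{0,\pm e_1,\dots,\pm e_d\}$ is a *discrete Brouwer function* if $v+f(v)\in V$ for all $v$, and $\|f(v)-f(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$.

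**Theorem 2.2** *([10] and [11, Theorem 2.2]) Let $d\ge2$ be fixed. Every discrete Brouwer function has a zero, and one can be found deterministically with $O(N^{d-1})$ evaluations. Every randomized algorithm which always finds a zero needs $\Omega(N^{d-1})$ evaluations in expectation on some such function.*

## 3 External stability for the vector variational inequality

**Theorem 3.1** *For every $x_0\in K$ there exists $\bar x\in\operatorname{cl}S^{pr}$ with $F(\bar x)^T(\bar x-x_0)\le0$. If $F$ is monotone, then $\bar x$ improves $x_0$, so that $\operatorname{cl}S^{pr}$ is externally stable.*

**Proof:** For $0<\eta<1/p$ let $\Delta_\eta=\{\mu\in\Delta\mid\mu\ge\eta e\}$. By the Hartman–Stampacchia theorem [16], the scalar variational inequality for the continuous map
$$(x,\mu)\mapsto\big(F_\mu(x),\,-F(x)^T(x-x_0)\big)$$
has a solution $(x_\eta,\mu_\eta)$ in the compact convex set $K\times\Delta_\eta$. The first component gives $x_\eta\in S(\mu_\eta)\subseteq S^{pr}$. Together with the second component this yields
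$$\nu^TF(x_\eta)^T(x_\eta-x_0)\le F_{\mu_\eta}(x_\eta)^T(x_\eta-x_0)\le0,\quad\forall\nu\in\Delta_\eta.$$
Let $\bar x$ be a cluster point of $x_\eta$ as $\eta\to0$. Then $\nu^TF(\bar x)^T(\bar x-x_0)\le0$ for all $\nu\in\Delta^\circ$, which proves the first assertion. For monotone $F$ one has $F(x_0)^T(\bar x-x_0)\le F(\bar x)^T(\bar x-x_0)$. □

**Corollary 3.1** *Let the criteria be monotone with moduli $\alpha_i\ge0$.*

*(i) If at least one criterion is strictly monotone, then $S\subseteq\operatorname{cl}S^{pr}$.*

*(ii) If all criteria are strictly monotone and $x_0\in K\setminus\operatorname{cl}S^{pr}$, then there is $x\in S^{pr}$ with $F_i(x_0)^T(x-x_0)<0$ for all $i$.*

*(iii) For every $x_0\in K$ there is $\xi\in\gamma_A(x_0)$ with $\xi_i\ge\alpha_i\operatorname{dist}(x_0,S^{pr})^2$ for all $i$.*

**Proof:** Take $\bar x$ from Theorem 3.1 and put $\zeta=F(x_0)^T(x_0-\bar x)$. Then $\zeta_i\ge\alpha_i\|x_0-\bar x\|^2$. Moreover, $\zeta_i>0$ if $F_i$ is strictly monotone and $\bar x\ne x_0$.

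(i) If $x_0\in S$, then $\zeta=0$, and hence $x_0=\bar x$.

(ii) All $\zeta_i$ are positive, so any $x\in S^{pr}$ close enough to $\bar x$ is suitable.

(iii) By compactness, $\gamma_A(x_0)$ contains a point $\xi\ge\zeta$. □

The closure in Theorem 3.1 cannot be dropped. In [4] there is an example with skew-symmetric linear criteria on a simplex in which a point is not dominated by any point of $S$ (see also [7]).

For computations we need a quantitative form of the above argument. We call a problem *normalized with modulus* $\alpha\in(0,1]$ if $x_0=0\in K$, $\operatorname{diam}K\le1$, and every $F_i$ is monotone with modulus $\alpha$, $1$-Lipschitz and bounded in norm by $1$. Then $S(\mu)$ consists of a single point $x(\mu)$. Let $\Pi$ be the Euclidean projection onto $\Delta$.

**Lemma 3.1** *For a normalized problem with $p\ge2$, the map $G(\mu)=\Pi\big(\mu+F(0)^Tx(\mu)\big)$ is $(1+p/\alpha)$-Lipschitz. If $\|G(\mu)-\mu\|\le\varepsilon/(2p)$, then $F(0)^Tx(\mu)\le\varepsilon e$.*

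**Proof:** For $x=x(\mu)$ and $x'=x(\mu')$, the two variational inequalities give
$$\alpha\|x-x'\|^2\le(F_{\mu'}(x')-F_\mu(x'))^T(x-x')\le\sqrt p\,\|\mu-\mu'\|\,\|x-x'\|.$$
Since $F(0)$ has operator norm at most $\sqrt p$, the first assertion follows.

Put $u=F(0)^Tx$ and $\nu=G(\mu)$. By monotonicity, $\mu^Tu\le F_\mu(x)^Tx\le0$. The projection inequality $(\mu+u-\nu)^T(e_i-\nu)\le0$ now gives
$$u_i\le\nu^Tu+(\nu-\mu)^T(e_i-\nu)\le(\sqrt p+\sqrt2)\|\nu-\mu\|\le\varepsilon.\qquad\square$$

## 4 Special constructions

**Prescribing the gains.** Suppose that $F$ is monotone and $S(\mu)=\{x(\mu)\}$ for all $\mu$. The vector of gains $W(\mu)=F(x_0)^T(x_0-x(\mu))$ is continuous in $\mu$ and satisfies $\mu^TW(\mu)\ge0$. We show that there is essentially no other restriction. This is an analogue of the Sonnenschein–Mantel–Debreu theorem on excess demand functions (cf. [12]).

**Lemma 4.1** *Let $Z\subseteq\mathbb R^{n-1}$ be nonempty, convex and compact, and let $c,w:\mathbb R^{n-1}\to\mathbb R^p$ be linear maps with rows $c_i^T,w_i^T$. Put*
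$$K=\{(s,sz)\mid 0\le s\le1,\ z\in Z\},\qquad F_i(s,\xi)=\big(-(c_i+w_i)^T\xi,\ s(c_i+w_i)-w_i\big).$$
*Each $F_i$ is affine with a skew-symmetric linear part of rank at most two. For $x=(s,sz)$ and $x'=(1,z')$ one has*
$$F(0)^Tx=F(x)^Tx=-s\,w(z),\tag{4.1}$$
$$F(x)^T(x-x')=s\big(c(z)-c(z')\big)+(1-s)\,w(z').\tag{4.2}$$

**Proof:** The form of the linear part is evident, and skew-symmetry gives (4.1). Subtracting $F(x)^Tx'=s(c+w)(z'-z)-w(z')$ from (4.1) gives (4.2). □

**Theorem 4.1** *For every $p$ there is a monotone affine map $F:\mathbb R^{2p+1}\to\mathbb R^{(2p+1)\times p}$ with the following property. If $W:\Delta\to\mathbb R^p$ is continuous and $\mu^TW(\mu)>0$ on $\Delta$, then there is a compact convex set $K\ni0$ such that*
$$S(\mu)=\{x(\mu)\}\quad\text{and}\quad -F(0)^Tx(\mu)=W(\mu),\qquad\forall\mu\in\Delta.$$

**Proof:** Let $Z$ be the convex hull of the points $z^t=(\|t\|^2e-2t,\,W(t))\in\mathbb R^{2p}$, $t\in\Delta$. Apply Lemma 4.1 with $c$ and $w$ the projections onto the two factors. Then $F$ does not depend on $W$.

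Since $\mu^Tc(z^t)=\|t-\mu\|^2-\|\mu\|^2$, the point $z^\mu$ is the only minimizer of $\mu^Tc$ on $Z$. Put $x(\mu)=(1,z^\mu)$. By (4.1) and (4.2), the inequality $F_\mu(x(\mu))^T(x(\mu)-x')\le0$ holds for $x'=0$ and for $x'\in\{1\}\times Z$, hence for all $x'\in K$. Thus $x(\mu)\in S(\mu)$.

Conversely, let $(s,sz)\in S(\mu)$. Then (4.2) with $z'=z^\mu$ gives
$$s\,\mu^T(c(z)-c(z^\mu))+(1-s)\,\mu^TW(\mu)\le0,$$
which forces $s=1$ and $z=z^\mu$. The formula for the gains is (4.1). □

The next lemma turns a fixed point problem into a vector of gains, in the spirit of Uzawa [24].

**Lemma 4.2** *Let $m\in\operatorname{int}\mathbb R^p_+$ and let $H:\Delta\to\Delta$ satisfy $H(\mu)\ge m$ for all $\mu$. For $\delta>0$ and $0<\tau\le1$ define*
$$W_i(\mu)=\max\Big\{-\tau,\ \frac1{m_i}\min\Big\{1,\ 1+\frac{\mu_i-H_i(\mu)}\delta\Big\}\Big\}.$$
*Then $-\tau\le W_i\le1/m_i$ and $\mu^TW(\mu)\ge1-\tau$. If $W_i(\mu)>-\tau$ for all $i$, then $\|\mu-H(\mu)\|_\infty\le2p\delta$.*

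**Proof:** The bounds on $W_i$ are clear. The numbers $\mu_i-H_i(\mu)$ sum to zero, so $\mu_i\ge H_i(\mu)\ge m_i$ for some $i$. For this index $\mu_iW_i(\mu)\ge1$, while the other terms of $\mu^TW(\mu)$ sum to at least $-\tau$.

If all $W_i(\mu)>-\tau$, then all $\mu_i-H_i(\mu)>-2\delta$. As their sum is zero, the last assertion follows. □

**Polyhedral descriptions.** The set $Z$ in Theorem 4.1 has no short description in general. Two known devices let us replace it by a polytope, and we include their proofs. The first is a quantitative version of the construction in [19].

A linear circuit with input $t\in\Delta$ can be written as
$$y_j=\max\{a_j(t,y_1,\dots,y_{j-1}),\ b_j(t,y_1,\dots,y_{j-1})\},\quad j=1,\dots,r,$$
with affine functions $a_j,b_j$, which may coincide. Let $y(t)$ be the resulting vector. Let the integer $R\ge1$ bound the sum of the absolute values of the coefficients, including the constant term, of each $a_j$ and $b_j$. By induction, $|y_j(t)|\le R^j$ and $y_j(\cdot)$ is $R^j$-Lipschitz. Put
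$$\omega_j=2(4R+1)^{r-j},\qquad P(y)=\sum_j\omega_jy_j,\qquad\Lambda=\sum_j\omega_jR^j.$$

**Lemma 4.3** *Let $t,\mu\in\Delta$ and let $y\in\mathbb R^r$ satisfy*
$$y_j\ge a_j(t,y),\quad y_j\ge b_j(t,y),\qquad j=1,\dots,r.\tag{4.3}$$
*Then $P(y)-P(y(\mu))\ge\|y-y(t)\|_1-\Lambda\|t-\mu\|$.*

**Proof:** Let $v=y-y(t)$. From (4.3) we get $v_j\ge-R\sum_{l<j}|v_l|$, and therefore $v_j\ge|v_j|-2R\sum_{l<j}|v_l|$. Since $\sum_{j>l}\omega_j\le\omega_l/(4R)$,
$$P(v)\ge\sum_l|v_l|\Big(\omega_l-2R\sum_{j>l}\omega_j\Big)\ge\frac12\sum_l\omega_l|v_l|\ge\|v\|_1.$$
It remains to note that $P(y(\cdot))$ is $\Lambda$-Lipschitz. □

The second device is the sawtooth approximation of the square (see [25] and [5]). Let $t\in[0,1]$ and $g_0=t$. We call $g\in\mathbb R^k$ *admissible for* $t$ if
$$0\le g_j\le\min\{2g_{j-1},\,2-2g_{j-1}\},\quad j=1,\dots,k,$$
and *canonical* if all upper bounds are attained. Admissibility is a system of linear inequalities in $(t,g)$. Put $Q_k(t,g)=t-\sum_{j=1}^k4^{-j}g_j$.

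**Lemma 4.4** *One has $Q_k(t,g)\ge t^2$ for every admissible $g$, and $Q_k(t,g)\le t^2+4^{-k-1}$ for the canonical $g$.*

**Proof:** Let $\psi(t)=t(1-t)$. For $T=\min\{2t,2-2t\}$ one has $4\psi(t)=T+\psi(T)$, and $s+\psi(s)$ is increasing on $[0,1]$. Hence $4\psi(g_{j-1})\ge g_j+\psi(g_j)$, with equality in the canonical case. Summation gives $Q_k(t,g)\ge t^2+4^{-k}\psi(g_k)$, again with equality in that case. Finally, $0\le\psi(g_k)\le1/4$. □

## 5 Applications to the computation of improving solutions

### 5.1 The affine case

We consider the following problem.

$(IMP)$ *The input consists of a polytope $K=\{x\mid Ax\le b\}$, monotone criteria $F_i(x)=M_ix+q_i$, $i=1,\dots,p$, a point $x_0\in K$ and $\varepsilon>0$, all rational. Find $x\in K$ which improves $x_0$ and satisfies $\theta(x)\le\varepsilon$.*

By (2.1), an answer can be checked by linear programming. Note that $F_i$ is a gradient exactly when $M_i$ is symmetric.

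**Theorem 5.1** *The problem $(IMP)$ belongs to PPAD. If at most two of the matrices $M_i$ are not symmetric, it can be solved in polynomial time. In both statements $p$ is part of the input.*

**Proof:** By repeating a criterion we may assume $p\ge2$. After a translation and rational rescalings we may also assume that $x_0=0$, $\operatorname{diam}K\le1$, $\|M_i\|\le1/2$, $\|F_i\|\le1/2$ on $K$, and $\varepsilon\le1$. Then $\theta$ is $1$-Lipschitz on $K$.

*Step 1.* It suffices to find $x'\in K$ with
$$\theta(x')\le\varepsilon/2,\qquad F(0)^Tx'\le\eta e,\qquad\text{where }\eta=\varepsilon^2/4.\tag{5.1}$$
Indeed, if $\theta(0)\le\varepsilon$, we return $0$. Otherwise linear programming gives $\bar y\in K$ with $F(0)^T\bar y\le-\varepsilon e$. Then $x=(1-\varepsilon/4)x'+(\varepsilon/4)\bar y$ improves $0$ and satisfies $\theta(x)\le\varepsilon$.

*Step 2.* Put $\alpha=\varepsilon/2$. The criteria $F_i(x)+\alpha x$ define a normalized problem with modulus $\alpha$ and the same value at $0$. Its solutions $x(\mu)$ satisfy $\theta(x(\mu))\le\alpha$, where $\theta$ is the gap of the original problem.

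To compute $x(\mu)$, put $\Phi(x)=F_\mu(x)+\alpha x$ and solve the convex quadratic program
$$\min\{\Phi(x)^Tx+b^T\lambda\mid Ax\le b,\ \lambda\ge0,\ \Phi(x)+A^T\lambda=0\}.$$
On the feasible set the objective equals $\lambda^T(b-Ax)\ge0$. So the optimal pairs are exactly the Kuhn–Tucker pairs of the scalar inequality. Such a program can be solved exactly in polynomial time [17].

Hence the map $G$ of Lemma 3.1 can be evaluated in polynomial time. If $\|G(\mu)-\mu\|\le\eta/(2p)$, then $x'=x(\mu)$ satisfies (5.1). Theorem 2.1(ii) now gives membership in PPAD. For $p=2$ the set $\Delta$ is a segment, and bisection finds such a $\mu$ in $O(1+\log(1/\varepsilon))$ steps.

*Step 3.* Let $p\ge3$ and let $M_3,\dots,M_p$ be symmetric. For $i\ge3$ put $f_i(x)=\frac12x^TM_ix+q_i^Tx$. Symmetric Gaussian elimination writes the quadratic part as a nonnegative rational combination of squares $(l^Tx)^2$ with $l$ rational and $\|l\|\le1/2$. Each square equals $t^2-t+1/4$, where $t=l^Tx+1/2\in[0,1]$.

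Replace each $t^2$ by $Q_k(t,g)$, with separate admissible variables $g$ for each square. By Lemma 4.4 we obtain affine functions $\hat f_i(x,g)\ge f_i(x)$. For a polynomially bounded $k$, the canonical choice gives $\hat f_i(x,g)\le f_i(x)+\eta$. Let $\widetilde K$ be the polytope of all $(x,g)$ with $x\in K$, $g$ admissible and $\hat f_i(x,g)\le\eta$ for $i\ge3$. Its projection $K'$ satisfies
$$\{x\in K\mid f_i(x)\le0,\ i\ge3\}\subseteq K'\subseteq\{x\in K\mid f_i(x)\le\eta,\ i\ge3\}.$$

Apply the algorithm for two criteria to $(F_1,0)$ and $(F_2,0)$ on $\widetilde K$, with accuracy $\eta$, starting from the canonical point over $x=0$. It returns a point over some $x'\in K'$. We have $q_i^Tx'\le0$ for $i=1,2$, and $q_i^Tx'\le f_i(x')\le\eta$ for $i\ge3$.

Suppose that $\theta(x')>\varepsilon/2$. By (2.1) there is $y\in K$ with $F_i(x')^T(y-x')<-\varepsilon/2$ for all $i$. The point $y'=x'+\varepsilon(y-x')$ satisfies
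$$f_i(y')\le\eta-\varepsilon^2/2+\varepsilon^2/4=0,\quad i\ge3,$$
so $y'\in K'$. But $F_i(x')^T(x'-y')>\varepsilon^2/2>\eta$ for $i=1,2$, which contradicts the accuracy of $x'$. Hence (5.1) holds. □

The number two in this theorem cannot be increased, unless PPAD is solvable in polynomial time.

**Theorem 5.2** *Fix $p\ge3$ and a rational $\rho\in(0,1)$. The problem $(IMP)$ is PPAD-complete, even when all $M_i$ are skew-symmetric of rank at most two and $\varepsilon=\rho\,\theta(x_0)$.*

**Proof:** Membership was shown above. Repeating a criterion changes neither $\theta$ nor the improving points, so let $p=3$. Let $(\varphi,\delta_0)$ be an instance of the problem in Theorem 2.1(i).

*The gains.* Put $\tau=(1-\rho)/3$ and $m=(1-\tau,\tau/4,\tau/4)^T$. Define $\iota:[0,1]^2\to\Delta$ and $\kappa:\Delta\to[0,1]^2$ by
$$\iota(a)=m+\tfrac\tau4(2-a_1-a_2,\ a_1,\ a_2)^T,\qquad\kappa_j(t)=\min\{1,\max\{0,4t_{j+1}/\tau-1\}\}.$$
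Then $\kappa\circ\iota$ is the identity. Let $W$ be given by Lemma 4.2 for $H=\iota\circ\varphi\circ\kappa$ and $\delta=\tau\delta_0/24$. If $W_i(t)>-\tau$ for all $i$, then
$$\|\varphi(\kappa(t))-\kappa(t)\|_\infty=\|\kappa(H(t))-\kappa(t)\|_\infty\le\tfrac4\tau\cdot6\delta=\delta_0.\tag{5.2}$$

The map $W$ is computed by a linear circuit of polynomial size. We use the notation of Lemma 4.3 for this circuit, with $W(t)$ being the last three components of $y(t)$.

*The instance.* Put $B=\Lambda^2/\tau$ and let $k$ be the least positive integer with $B4^{-k}\le\tau/4$. Let $Z$ be the polytope of all $z=(t,y,g^1,g^2,g^3)$ such that

- $t\in\Delta$, and $g^j\in\mathbb R^k$ is admissible for $t_j$, $j=1,2,3$;
- $y$ satisfies (4.3), $\|y\|_\infty\le R^r$ and $y_{r-2}\le1/(1-\tau)$.

Define linear maps by
$$w(z)=(y_{r-2},y_{r-1},y_r)^T,\qquad c(z)=\frac4\tau\Big[\Big(P(y)+B\sum_{j=1}^3Q_k(t_j,g^j)\Big)e-2Bt\Big].$$
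Let $K$ and $F$ be given by Lemma 4.1, and let $x_0=0$. If $Z=\{z\mid A'z\le b'\}$, then $K=\{(s,\xi)\mid0\le s\le1,\ A'\xi\le sb'\}$, because $Z$ is bounded. All these data can be computed in polynomial time.

For $\mu\in\Delta$ let $z^\mu\in Z$ be the point with $t=\mu$, $y=y(\mu)$ and canonical $g^j$. Then $w(z^\mu)=W(\mu)$. By (4.1) and Lemma 4.2,
$$1-\tau\le\theta(0)\le\theta_{e_1}(0)\le1/(1-\tau).$$
Since $\rho=1-3\tau<(1-\tau)^2$, the number $\varepsilon=\rho\,\theta(0)$ satisfies $0<\varepsilon<1-\tau$.

*Recovering the fixed point.* Let $x=(s,sz)$ solve this instance of $(IMP)$, and choose $\mu\in\Delta$ with $\theta_\mu(x)<1-\tau$. Using (4.2) with $z'=z^\mu$, we obtain
$$s\,\mu^T(c(z)-c(z^\mu))+(1-s)\,\mu^TW(\mu)<1-\tau.$$
As $\mu^TW(\mu)\ge1-\tau$, it follows that $s>0$ and $\mu^T(c(z)-c(z^\mu))<1$. Lemmas 4.3 and 4.4 therefore give
$$\frac\tau4>\|y-y(t)\|_1-\Lambda\|t-\mu\|+B\|t-\mu\|^2-B4^{-k}\ge\|y-y(t)\|_1-\frac{\Lambda^2}{4B}-\frac\tau4.$$
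Since $\Lambda^2/(4B)=\tau/4$, we conclude that $\|w(z)-W(t)\|_\infty<\tau$.

Because $x$ improves $0$ and $s>0$, formula (4.1) gives $w(z)\ge0$. Hence $W_i(t)>-\tau$ for all $i$. By (5.2), $\kappa(t)$ solves the given fixed point problem, and it is computed from $x$ in polynomial time. □

**Remark 5.1** The problem stays hard for strongly monotone criteria. Adding $\alpha x$ to each criterion leaves $F(0)$ unchanged and changes $\theta$ by at most $\alpha(\operatorname{diam}K)^2$. For a suitable $\alpha>0$ of polynomial bit length this is absorbed by the margin between $\rho/(1-\tau)$ and $1-\tau$.

The hard instances have exponentially large coefficients. Also, improvement is not a transitive relation, and Theorem 5.2 makes no assertion about chains of several improvements.

Without compactness, even the existence of a solution is hard to decide.

**Proposition 5.1** *It is NP-hard to decide whether $(VVI)$ has a solution when $K$ is a possibly unbounded rational polyhedron and there are two rational affine criteria with skew-symmetric matrices.*

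**Proof:** By [22], it is NP-hard to decide whether a rational polytope $Z$ contains a point with $z_1\le z_2^2$. Substitutions $(z_1,z_2)\mapsto(a^2z_1+2abz_2+b^2,\ az_2+b)$ with $a>0$ preserve this inequality, so we may assume $0<z_2<1$ on $Z$.

Put $K=Z\times\mathbb R^2_+$ and $g_t(z)=(t-z_2,\ z_1-tz_2)^T$. For $\mu=(t,1-t)^T$ let
$$F_\mu(z,\lambda)=\big(\nabla_z(\lambda^Tg_t(z)),\ -g_t(z)\big).$$
This is affine in $t$ and defines two criteria of the required form.

By separation, every solution $(z,\lambda)$ of $(VVI)$ solves the scalar inequality for some $\mu\in\Delta$. This forces $g_t(z)\le0$, and hence $z_1\le tz_2\le z_2^2$. Conversely, if $z\in Z$ and $z_1\le z_2^2$, then $(z,0)$ solves the scalar inequality for $t=z_2\in(0,1)$, and therefore solves $(VVI)$. □

### 5.2 The number of scalar problems

We now give a bound that needs no complexity assumption. Consider normalized problems with modulus $\alpha$. An algorithm knows $p$, $\alpha$, $\varepsilon$ and $K$. In one *query* it obtains either the matrix $F(x)$ at a point $x\in K$, or the exact solution $x(\mu)$ for a weight $\mu\in\Delta$ of its choice. It must return $\mu\in\Delta$ with
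$$F(0)^Tx(\mu)\le\varepsilon e.\tag{5.3}$$
For $p=2$, Lemma 3.1 and bisection show that a number of queries logarithmic in $1/(\alpha\varepsilon)$ suffices.

For the lower bound we need solutions that move at speed about $1/\alpha$ as the weights vary, while staying in a bounded set. Let $\mathbf i$ be the imaginary unit, and identify $\mathbb C$ with $\mathbb R^2$. For $0<\beta\le1$ and $\mu\in\Delta$ define the complex vector $z(\mu)$ by
$$z_{jk}(\mu)=\frac1{1+\mathbf i(\mu_j/\beta-k)},\qquad j=1,\dots,p,\quad k=0,\dots,\lceil1/\beta\rceil.$$

**Lemma 5.1** *For $\mu,\nu\in\Delta$ one has*
$$\operatorname{Re}\sum_{j,k}z_{jk}(\mu)=\|z(\mu)\|^2\le5p,\qquad\|z(\mu)-z(\nu)\|\ge\tfrac13\min\{1,\|\mu-\nu\|_\infty/\beta\}.$$

**Proof:** We have $\operatorname{Re}z_{jk}=|z_{jk}|^2=(1+(\mu_j/\beta-k)^2)^{-1}$. The sum of this unimodal function over the integers $k$ is at most its maximum plus its integral, that is, at most $1+\pi<5$.

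Next choose $j$ with $|\mu_j-\nu_j|=\|\mu-\nu\|_\infty=:\beta\sigma$, and $k$ with $|\mu_j/\beta-k|\le1/2$. Then
$$|z_{jk}(\mu)-z_{jk}(\nu)|\ge\frac{\sigma}{\frac{\sqrt5}2\big(\frac{\sqrt5}2+\sigma\big)}\ge\frac13\min\{1,\sigma\}.\qquad\square$$

**Theorem 5.3** *For every $p\ge3$ there are $c_p,C_p,\varepsilon_p>0$ such that the following holds whenever $0<\alpha\le\varepsilon\le\varepsilon_p$.*

*(i) A deterministic algorithm achieves (5.3) with at most $C_p(\alpha\varepsilon)^{2-p}$ queries for every normalized problem with modulus $\alpha$, in any dimension.*

*(ii) There is a set $K$ of dimension at most $C_p/\alpha$ with the following property. Every randomized algorithm which always achieves (5.3) makes at least $c_p(\alpha\varepsilon)^{2-p}$ queries in expectation on some normalized problem on $K$ with modulus $\alpha$.*

**Proof:** Put $d=p-1$. All implied constants depend only on $p$.

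(i) Identify $\Delta$ with $\{t\in\mathbb R^d_+\mid e^Tt\le1\}$. Extend the map $G$ of Lemma 3.1 to $[0,1]^d$ by first projecting onto this simplex. The displacement $u(t)=G(t)-t$ is $O(1/\alpha)$-Lipschitz. Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. Take a regular grid on the cube, with $N=O(1/(\alpha\varepsilon))$ points per side, on which each component of $u$ changes by at most $\delta$ between neighbouring points.

Label a grid point $0$ if $\|u\|_\infty\le\delta$ there. Otherwise label it $\operatorname{sign}(u_j)e_j$ for the first $j$ with $|u_j|>\delta$. This is a discrete Brouwer function, and each label costs one query once $F(0)$ is known. By Theorem 2.2 a zero is found with $O(N^{d-1})$ queries. Its projection onto the simplex is moved by $O(\delta)$ under $G$, so Lemma 3.1 gives (5.3).

(ii) We reduce from the search for a zero of a discrete Brouwer function $f$ on $\{1,\dots,N\}^d$. The number $N$ is chosen below.

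*The gains.* Let $\hat f$ be the multilinear interpolation of $f$ on $[1,N]^d$. Then $\mathrm{id}+\hat f$ maps this cube into itself. No two vertices of a unit cell have opposite nonzero values. Hence $\|\hat f\|_1=1$ on every cell that has no zero of $f$ among its vertices.

Define $\iota:[1,N]^d\to\Delta$ and $\kappa:\Delta\to[1,N]^d$ by
$$\iota_j(\xi)=\frac{1+\xi_j/N}{2p},\qquad\kappa_j(\mu)=\min\{N,\max\{1,N(2p\mu_j-1)\}\},\qquad j\le d,$$
and $\iota_p=1-\sum_{j\le d}\iota_j$. Then $\kappa\circ\iota$ is the identity. The map $H=\iota\circ(\mathrm{id}+\hat f)\circ\kappa$ is $O(1)$-Lipschitz and satisfies $H\ge m:=e/(2p)$.

Let $W$ be given by Lemma 4.2 with $\tau=1$ and $\delta=1/(5p^3N)$. Then $-1\le W_i\le2p$ and $\mu^TW(\mu)\ge0$. Each $W_i$ is $LN$-Lipschitz for $\|\cdot\|_\infty$, where $L$ depends only on $p$. If $W_i(\mu)>-1$ for all $i$, then
$$\|\hat f(\kappa(\mu))\|_1=\|\kappa(H(\mu))-\kappa(\mu)\|_1\le2p^2N\cdot2p\delta<1,\tag{5.4}$$
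so a cell containing $\kappa(\mu)$ has a zero of $f$ among its vertices.

Now put
$$\beta=10\alpha,\quad D=\sqrt{5+20p},\quad a=(5D^2+50p+30)\,\varepsilon,\quad N=\Big\lfloor\frac1{3\sqrt p\,La\beta}\Big\rfloor,\quad U=-aW.$$
Choose $\varepsilon_p$ so small that $\beta\le1$, $6\sqrt p\,(2p+1)a<1$ and $N$ is large. Then $N$ is of order $1/(\alpha\varepsilon)$. By Lemma 5.1,
$$|U_i(\mu)-U_i(\nu)|\le\min\{(2p+1)a,\ aLN\|\mu-\nu\|_\infty\}\le\|z(\mu)-z(\nu)\|/\sqrt p.$$
We use the McShane extension
$$h_i(z)=\max\Big\{-2pa,\ \max_{\nu\in\Delta}\big[U_i(\nu)-\|z-z(\nu)\|/\sqrt p\,\big]\Big\}.\tag{5.5}$$
The map $h=(h_1,\dots,h_p)^T$ is $1$-Lipschitz, $\|h\|\le1$, and $h(z(\mu))=U(\mu)$.

*The instance.* Let
$$\widehat K=\{(s,y,z)\mid0\le s\le1,\ y\in\mathbb R^p,\ \|y\|\le1,\ \|z\|^2\le5p\}.$$
This set has diameter $D$ and dimension $O(1/\alpha)$, and it does not depend on $f$. With the Kronecker symbol $\delta_{ij}$, define the components of $\widehat F_i$ by
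$$\begin{aligned}
\widehat F_i^{\,s}&=y_i+\beta(s-1),\\
\widehat F_i^{\,y}&=(1-s)e_i+\beta\,(y-h(z)),\\
\widehat F_i^{\,z_{jk}}&=\big(\beta+\mathbf i(\delta_{ij}-k\beta)\big)z_{jk}-\beta.
\end{aligned}$$
Apart from the term $-\beta h(z)$, this map is affine. Its linear part is $\beta I$ plus a skew-symmetric map of norm at most $2$. Since $h$ is $1$-Lipschitz, $\widehat F_i$ is $4$-Lipschitz and monotone with modulus $\beta/2$. Also $\|\widehat F_i(0)\|^2\le5+3p\le D^2$, so $\|\widehat F_i\|\le5D$ on $\widehat K$. Therefore
$$K=\widehat K/D,\qquad F(x)=\widehat F(Dx)/(5D)$$
is a normalized problem with modulus $\beta/10=\alpha$.

At $\hat x(\mu)=(1,U(\mu),z(\mu))\in\widehat K$ we have $\widehat F_\mu=(\mu^TU(\mu),0,0)$, and $\mu^TU(\mu)\le0$. Thus $\hat x(\mu)$ solves the scalar inequality on $\widehat K$, and $x(\mu)=\hat x(\mu)/D$. By Lemma 5.1,
$$5D^2F_i(0)^Tx(\mu)=U_i(\mu)-\beta\big(1+h(0)^TU(\mu)+\|z(\mu)\|^2\big)\ge U_i(\mu)-(5p+2)\beta.$$
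If $\mu$ satisfies (5.3), then $\beta\le10\varepsilon$ gives $U_i(\mu)<a$, that is, $W_i(\mu)>-1$ for all $i$. By (5.4), a zero of $f$ is then found with $2^d$ further evaluations.

*Simulating the queries.* The point $x(\mu)$ is determined by $2^d$ values of $f$. A value of $F$ depends on $f$ only through one value $h(z)$. In (5.5), only weights $\nu$ with $\|z-z(\nu)\|\le\sqrt p\,(2p+1)a$ matter. This set of weights does not depend on $f$. By Lemma 5.1 its diameter for $\|\cdot\|_\infty$ is at most
$$6\sqrt p\,(2p+1)a\beta=O(1/N).$$
Its image under $\kappa$ therefore meets $O(1)$ cells, and $h(z)$ is determined by $O(1)$ values of $f$.

Thus an algorithm making $T$ queries finds a zero of $f$ with $O(T+1)$ evaluations. By Theorem 2.2, the expectation of $T$ is $\Omega(N^{d-1})=\Omega((\alpha\varepsilon)^{2-p})$ for some $f$. □
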